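# A sharp bandwidth threshold for the recognition of mutually obscuring targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian target recognition places a posterior on the number, positions and orientations of the objects in a scene. We determine how much sensor resolution this posterior needs when the scene is crowded and the objects hide one another. The targets are rigid triangulated surfaces from a finite library, with facet attributes that do not depend on pose. They are placed by a Poisson process on the plane, oriented uniformly in SO(3), and projected orthographically. They may be opaque, translucent or additive. The sensor records the spatial frequencies in a bounded set $\Omega$. Let $\rho$ be the mean number of pose parameters per unit area that are visible in the sharp image. If $\rho<|\Omega|$, the noise-free band-limited image determines the sharp image almost surely. If $\rho>|\Omega|$, the posterior of every bounded part of the scene is absolutely continuous with respect to the prior, even without noise, so no edge can be located exactly. No separation between targets is assumed. For additive targets of density $\lambda$ we have $\rho=5\lambda$, while for opaque targets one finite bandwidth suffices at every density.

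*MSC:* primary 60D05; 62M40; secondary 94A20; 62F15

*Keywords:* Pattern theory; Automated target recognition; Pose estimation; Obscuration; Super-resolution; Poisson process

## 1. Introduction

In the pattern-theoretic approach to automated target recognition, a scene is a collection of three-dimensional templates moved by rigid motions, and inference is based on the posterior law of these motions. Srivastava et al. (2002) constructed a jump–diffusion process that samples such a posterior on $\bigcup_k\mathrm{SO}(3)^k$, with the number $k$ of targets unknown. A sampler, however, can only return what the posterior contains. For a single target, the attainable accuracy was studied by Grenander et al. (1998, 2000). A crowded scene raises two further difficulties. Blur mixes the contributions of many targets, and obscuration makes the image a nonlinear function of them. Srivastava et al. (2002) point out the second difficulty and then work with an additive model. We ask how crowded a scene can be before a given sensor stops resolving it, with obscuration included.

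A count of parameters suggests an answer. A sensor that passes the frequencies in $\Omega$ supplies $|\Omega|$ independent numbers per unit area (Landau, 1967). A fully visible target has five parameters, two for position and three for orientation. A partly hidden target may show fewer. Let $\rho$ be the mean number of visible parameters per unit area. Our main result, Theorem 1, shows that this count is exact for Poisson scenes of polyhedral targets with pose-independent facet attributes. If $\rho<|\Omega|$, blur destroys no information in the noise-free limit. If $\rho>|\Omega|$, it destroys all exact information about each bounded part of the scene. We do not decide the case of equality.

The count alone proves neither statement. The scene has infinitely many parameters, and it contains arbitrarily large overcrowded regions. Local injectivity would not exclude a second, quite different scene with the same image. In the other direction, an excess of parameters does not by itself prevent an infinite-dimensional map from being injective almost everywhere.

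The proof has three parts. We first compute the dimension per unit area of the space spanned by the infinitesimal motions of the targets. Below the threshold, we show that this space is a function of the image, and we read the edges and their contrasts from it. Above the threshold, we prove that a logarithmic determinant is finite, and deduce that the image carries only finite information about a thinned part of the scene. The two moves of the jump–diffusion sampler, insertion of a target and small displacement of a pose, are the basic tools throughout.

The principle of sampling at the "rate of innovation" is due to Vetterli et al. (2002); see also Michaeli and Eldar (2012). Recovery theorems for finitely many point sources include Candès and Fernandez-Granda (2014) and Diederichs et al. (2021). For polygons and piecewise constant images, see Shukla and Dragotti (2007) and Ongie and Jacob (2016). These works give algorithms, which we do not, but they do not give a threshold for an infinite field of overlapping shapes. We know of no earlier sharp threshold that allows obscuration. Our model contains polyhedral versions of the Boolean model and of finite-depth dead leaves models (Matheron, 1975; Lee et al., 2001).

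Several ideas come from the theory of secant varieties, which concerns finite sums. Lemma 1 is modelled on the stationarity argument of Ådlandsvik (1988), Nenashev (2017) and Blomenhofer and Casarotti (2023). Lemma 4 is an infinite-dimensional form of Terracini's lemma. The route from tangent spaces to identifiability follows Chiantini and Ciliberto (2002) and Massarenti and Mella (2024). We also use the relation between estimation error and dimension of Wu and Verdú (2011), and traces per unit volume as in Aldous and Lyons (2007). Ghosh (2015) proved related completeness theorems for random point sets.

Section 2 sets up the model and states the theorem. Section 3 studies the tangent spaces, and Sections 4 and 5 prove the two halves of the theorem. Section 6 treats three imaging rules. Three geometric estimates are proved in Appendix A.

## 2. Bayesian model for scenes with obscuration

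There are finitely many templates $I^\alpha$. Each is a finite union of triangles (facets) in the ball of radius $r_0$ in $\mathbb R^3$. Two facets of a template are disjoint, or meet exactly in a common vertex or a common edge. Each facet carries a letter from a finite alphabet, which may stand for its colour, temperature or opacity.

A target $z=(x,s,\alpha,u)$ has a position $x\in\mathbb R^2$, an orientation $s\in\mathrm{SO}(3)$, a type $\alpha$ and a range $u\in[0,1]$. The scene $X$ is a Poisson process of targets with intensity $\nu=dx\,\gamma(ds)\,\lambda_\alpha\,du$, where $\gamma$ is normalized Haar measure. The density of targets is $\lambda=\sum_\alpha\lambda_\alpha>0$.

The vertical line of sight through $y\in\mathbb R^2$ meets finitely many facets of the surfaces $sI^\alpha+(x,0)$. List their letters, taking the targets in order of range and the facets of each target in order of depth. This gives a word $w(y)$. The *sharp image* is

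$$F(y)=\Gamma(w(y)).$$

The imaging rule $\Gamma$ is any function with $\Gamma(\emptyset)=0$ and $0<\Gamma(w)\le C|w|$ for $w\neq\emptyset$. For opaque targets it depends only on the first letter. For additive targets it is a sum over the letters.

Let $\Omega=-\Omega\subset\mathbb R^2$ be bounded and measurable, with $|\Omega|>0$. Let $\mathcal H$ be the space of real $f\in L^2(\mathbb R^2)$ whose transform $\hat f(\omega)=\int f(y)e^{-2\pi i\omega\cdot y}dy$ vanishes off $\Omega$, and let $P$ be the projection onto $\mathcal H$. The observations are

$$Y=P(F-EF),\qquad Y_\sigma=Y+\sigma W,$$

where $W$ is independent white noise on $\mathcal H$. The field $F$ has finite variance and finite range of dependence. Its covariance is therefore a bounded operator on $L^2$, and $Y$ is a well-defined stationary field.

Call a finite scene *regular* if:

- its ranges are distinct and no edge projects to a point;
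- no two targets have projected edges on a common line;
- the combinatorial type of the arrangement of these lines and the projected vertices is unchanged by small motions.

The type is fixed by the signs of finitely many polynomials, so regular scenes form an open set of full measure. Near a regular scene, $F$ is a fixed linear combination of indicators of polygons whose vertices move analytically. Almost surely, all finite subscenes of $X$ are regular and no projected edge is horizontal.

An edge of a target is *visible* if $F$ jumps across some subsegment of its projection. Let $n_z\le5$ be the rank of the derivative of the map that sends $(x,s)$ to the lines carrying the visible edges of $z$. With $\Lambda_L=[0,L)^2$, define

$$\rho=E\sum_{z\in X:\ x\in\Lambda_1}n_z .$$

**Theorem 1.** *In the model above, the following hold.*

*(i) If $\rho<|\Omega|$, then $F$ is almost surely equal to a measurable function of $Y$. Consequently $E[\varphi\mid Y_\sigma]\to E[\varphi\mid F]$ in $L^2$ as $\sigma\to0$, for every square-integrable function $\varphi$ of the scene.*

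*(ii) If $\rho>|\Omega|$, then for every bounded window the posterior law, given $Y$, of the targets positioned in that window is almost surely absolutely continuous with respect to their prior law. In particular, $F$ is not a function of $Y$.*

We use the Mecke formula and the Poincaré inequality $\operatorname{Var}\varphi\le\int E(D_z\varphi)^2\nu(dz)$, where $D_z$ is the change caused by inserting $z$ (Last and Penrose, 2017). For a square-integrable random vector $U$ in a Hilbert space, the mutual information satisfies

$$I(U;U+\sigma W)=\int_\sigma^\infty E\|U-E[U\mid U+vW]\|^2\,\frac{dv}{v^3}\tag{1}$$

(Guo et al., 2005; Zakai, 2005). The Sobolev and Bernstein inequalities give

$$\sum_{m\in\mathbb Z^2}\sup_{\Lambda_1+m}|f|^2\le C\|f\|^2,\qquad f\in\mathcal H.\tag{2}$$

A compactly supported distribution has an analytic Fourier transform, so $P$ is injective on such distributions. We identify them with their images in $\mathcal H$. Constants $c,C$ never depend on $L$, $\sigma$ or $\epsilon$.

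## 3. Tangent spaces of a scene

For $c\in\mathbb R^5$, let $\Phi_zc$ be the derivative of $F$ when the target $z$ alone moves in the direction $c$ of the left-invariant frame of $\mathbb R^2\times\mathrm{SO}(3)$. This is the measure on the projected edges of $z$ with density

$$-[F]\,v_c .\tag{3}$$

Here $[F]$ is the jump of $F$ across the edge, and $v_c$ is the normal velocity of the edge, an affine function along it. Hence the range $\mathcal T_z$ of $\Phi_z$ has dimension $n_z$. The map $\Phi_z$ depends only on the $N_z$ targets within distance $2r_0$ of $z$, including $z$. The total variation of $\Phi_zc$ is at most $CN_z|c|$.

Give each target an independent uniform mark in $[0,1]$, which has no effect on the image. For fixed $\theta\in(0,1]$, call a target *active* if its mark is at most $\theta$. Let $V\subset\mathcal H$ be the closed span of the spaces $\mathcal T_z$ of the active targets. Let $V^S$ be the closed span when a finite set $S$ of targets is omitted from this list. Let $Q$ be the projection onto $V^\perp$.

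For a positive random operator $M$ on $\mathcal H$ that is covariant under translations of the scene, put $\operatorname{tr}M=E\operatorname{Tr}(\Pi M\Pi^*)$, where $\Pi$ is restriction to $\Lambda_1$. Then $\operatorname{tr}1=|\Omega|$, and $\operatorname{tr}M=0$ only if $M=0$. Define $\dim V=|\Omega|-\operatorname{tr}Q$.

Let $A=\sum\Phi_z\Phi_z^*$, summed over active targets, be the operator of the closed form $f\mapsto\sum|\Phi_z^*f|^2$. By (2) this form has finite mean at each $f$, so it is almost surely densely defined. Put

$$R_\epsilon=\epsilon(A+\epsilon)^{-1},\qquad\delta_\theta(\epsilon)=\operatorname{tr}R_\epsilon .$$

Then $R_\epsilon\downarrow Q$ as $\epsilon\downarrow0$. The bounded operator $Bf=(\Phi_z^*(A+\epsilon)^{-1/2}f)_z$ satisfies $B^*B=1-R_\epsilon$. Cut $B$ into blocks indexed by pairs of unit squares. By stationarity, the expected squared Hilbert–Schmidt norms of the blocks have the same sum along a row as along a column. Thus

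$$|\Omega|-\delta_\theta(\epsilon)=E\sum_{z\text{ active},\ x\in\Lambda_1}\operatorname{Tr}\Phi_z^*(A+\epsilon)^{-1}\Phi_z .\tag{4}$$

The summand equals $\operatorname{Tr}M_z(1+M_z)^{-1}$, where $M_z=\Phi_z^*(A-\Phi_z\Phi_z^*+\epsilon)^{-1}\Phi_z$. It is at most $n_z$, and it tends to $n_z$ as $\epsilon\to0$ if $\mathcal T_z\cap V^{\{z\}}=0$. Therefore

$$\dim V\le\theta\rho,\quad\text{with equality if a.s. }\mathcal T_z\cap V^{\{z\}}=0\text{ for all active }z.\tag{5}$$

Let $A_L\le A$ be the sum over the active targets positioned in $\Lambda_L$. Inversion reverses operator order, so (4) also gives

$$E\operatorname{Tr}A_L(A_L+\epsilon)^{-1}\ge L^2\big(|\Omega|-\delta_\theta(\epsilon)\big).\tag{6}$$

By ergodicity, the event $V=\mathcal H$ has probability 0 or 1. In the next three lemmas we assume that it has probability 0.

**Lemma 1.** *If $\mathcal E$ is a fixed finite-dimensional space of compactly supported distributions, then $\mathcal E\cap V=0$ almost surely.*

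**Proof.** For a closed subspace $U\subset\mathcal H$, put $K_x(U)=\{f\in\mathcal E:f(\cdot-x)\in U\}$. This is the kernel of a Gram matrix that is analytic in $x$. Its dimension therefore has the same value $\kappa(U)$ for almost every $x$.

Among the enlargements $U$ of $V$ by a finite-dimensional space, choose one that maximizes $\kappa(U)$. If $U'$ is another maximizer, then $K_x(U)=K_x(U+U')=K_x(U')$ for almost every $x$. So the map $x\mapsto K_x(U)$, up to null sets, is determined by the scene. It is a universally measurable function of the scene, since its definition only quantifies over finite tuples in $\mathcal H$.

Changing the scene in a bounded window alters finitely many of the spaces $\mathcal T_z$. The old and new $V$ then have a common finite-dimensional enlargement, so the map is unchanged. By Kolmogorov's zero–one law it is deterministic. By stationarity it is then equal to a constant $K$ for almost every $x$.

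Suppose $0\ne f\in K$. Since $\hat f\neq0$ almost everywhere, the translates of $f$ span $\mathcal H$. Hence $U=\mathcal H$, and $Q$ has finite rank. But $\operatorname{Tr}Q$ is the sum, over unit squares, of a nonnegative stationary family. Such a sum is finite only if it vanishes, so $Q=0$, contrary to assumption.

Thus $K=0$. Almost surely $K_x(V)=0$ for almost every $x$, and stationarity gives the same conclusion at $x=0$. □

For a bounded window $\Lambda$, let $\mathcal J_k(\Lambda)$ be the span of the partial derivatives of $F$, of orders 1 to $k$, in the poses of the targets positioned in $\Lambda$.

**Lemma 2.** *Almost surely, $\sup_k\dim(\mathcal J_k(\Lambda)\cap V)<\infty$ for every bounded $\Lambda$.*

**Proof.** It suffices to treat countably many squares $\Lambda$. Let $X_0$ be the scene with all targets within distance $2r_0$ of $\Lambda$ deleted. Then $X_0$ is independent of $\mathcal J_k(\Lambda)$, and its law is absolutely continuous with respect to that of $X$. By Lemma 1, $\mathcal J_k(\Lambda)\cap V(X_0)=0$ almost surely. Now $V(X)\subset V(X_0)+\mathcal E'$, where $\mathcal E'$ is spanned by finitely many tangent spaces and does not depend on $k$. So the dimension in question is at most $\dim\mathcal E'$. □

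**Lemma 3.** *Let $\psi$ be a real-analytic map from a $q$-dimensional manifold into $\mathcal H$, and let $m>q$. Almost surely there are no distinct active targets $z_1,\dots,z_m$, nonzero vectors $f_i\in\mathcal T_{z_i}$ and parameter $w$ such that*

$$\psi(w)-\sum_{i\le m}f_i\in V^{\{z_1,\dots,z_m\}}.\tag{7}$$

**Proof.** Use the Mecke formula and Fubini's theorem to fix everything except the horizontal coordinates $h=(h_1,\dots,h_m)$ of the $m$ targets. We may assume that regularity and the conclusion of Lemma 2 hold for almost every $h$. We must show that the set of $h$ for which (7) is solvable is null.

Work in a small neighbourhood of a regular value of $h$. There is a finite set $\mathcal N$ of active targets, containing the $z_i$, outside which the tangent spaces do not depend on $h$. So $U=V^{\mathcal N}$ does not depend on $h$. Condition (7) says that

$$\sum_{z\in\mathcal N}\Phi_z(h)c_z-\psi(w)\in U,\qquad\Phi_{z_i}(h)c_{z_i}\ne0\quad(i\le m),$$

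for some coefficients $c_z$. The solutions $(h,c,w)$ form a real-analytic subset of an open set, hence a countable union of submanifolds. If their projection to $h$ has positive measure, Sard's theorem gives a smooth solution $h\mapsto(c(h),w(h))$ on an open set.

Shrink this set so that $w(\cdot)$ has constant rank, and choose in it a point $h(0)$ at which Lemma 2 holds. Since $m>q$, there is a smooth curve $h(t)$ with $h'(0)\ne0$ on which $w$ is constant. Put

$$f(t)=\sum_{z\in\mathcal N}\Phi_z(h(t))\,c_z(h(t)).$$

Then $f(t)-f(0)\in U$. Hence $f^{(j)}(0)\in V\cap\mathcal J_{j+1}(\Lambda)$ for all $j\ge1$, where $\Lambda$ contains the positions of $\mathcal N$.

Choose $i$ with $h_i'(0)\neq0$. Choose a point on an edge of $z_i$, away from all other lines and from the projected vertices, at which the density of $f(0)$ is nonzero. Near this point,

$$f(t)=a(t,y)\,\delta(n\cdot y-b(t)),$$

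where $n$ is the normal of the edge and $a(0,\cdot)\neq0$. Also $b'(0)=n_1h_i'(0)\ne0$, since the edge is not horizontal. Thus $f^{(j)}(0)$ has transversal order exactly $j$ there. These derivatives are linearly independent, which contradicts Lemma 2. □

**Theorem 2.** *We have $\dim V=\min(\theta\rho,|\Omega|)$. If $\theta=1$ and $\rho<|\Omega|$, then almost surely:*

*(a) for each $z\in X$ there is a continuous projection $\pi_z:V\to\mathcal T_z$ that vanishes on all other tangent spaces;*

*(b) every tangent vector of any regular finite scene that lies in $V$ is a finite sum of vectors from the spaces $\mathcal T_z$, $z\in X$.*

**Proof.** If $V=\mathcal H$, then (5) gives $|\Omega|\le\theta\rho$. Otherwise Lemma 3, with $q=0$, $\psi=0$ and $m=1$, gives $\mathcal T_z\cap V^{\{z\}}=0$ for all active $z$. Then $\theta\rho=\dim V<|\Omega|$ by (5). This proves the formula and (a). By continuity, $f-\sum_{z\in S}\pi_zf\in V^S$ for all $f\in V$ and finite $S$.

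Next we show that $V^\infty=\bigcap_SV^S$ is zero. This space is tail measurable, hence deterministic, hence translation invariant. By Wiener's theorem it consists of all functions with spectrum in some set $\Omega_0\subset\Omega$.

If $|\Omega_0|>0$, choose a symmetric $\Omega_1\subset\Omega_0$ with $0<|\Omega_1|<|\Omega|-\rho$. Then $V$ is the orthogonal sum of all functions with spectrum in $\Omega_1$ and of the space $V$ belonging to the band $\Omega\setminus\Omega_1$. The dimension formula for both bands gives $\rho=|\Omega_1|+\rho$, a contradiction.

The tangent vectors of regular finite scenes form countably many finite-dimensional analytic families. By Lemma 3, any such vector $f\in V$ has only finitely many nonzero components $\pi_zf$. Then $f-\sum_z\pi_zf\in V^\infty=0$. □

## 4. Recovery below the threshold

In this section $\theta=1$ and $\rho<|\Omega|$. The tangent space will reveal the edges. To recover their contrasts as well, we allow an auxiliary observation.

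Fix $\eta>0$ and a horizontal segment $\ell$ in the unit square with rational endpoints. Suppose the jump set of $F$ meets $\ell+m$ in exactly one point, at an angle greater than $\eta$. Then let $G_m$ be the abscissa of that point relative to $m\in\mathbb Z^2$. Otherwise put $G_m=0$. We also allow the choice $G\equiv0$.

Put $\mathbf Y=(Y,G)$ and $\mathcal K=\mathcal H\oplus\ell^2(\mathbb Z^2)$. Let $\mathbf V\subset\mathcal K$ be the closed span of the derivatives of $\mathbf Y$ in the individual poses, and let $\mathbf Q$ be the projection onto its complement. Now let $\Pi$ denote restriction to $\Lambda_1$ and to the coordinate $m=0$.

The derivative of $G$ depends only on the velocities of visible lines. So each augmented tangent space has dimension $n_z$, and by Theorem 2(a) it meets the closed span of the others trivially. The proof of (5) uses only integer translations, and it gives

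$$\operatorname{tr}\mathbf Q=|\Omega|+1-\rho.\tag{8}$$

We need the following coding estimate, proved in Appendix A.

**Result 1.** For $\sigma<1$ and integer $L$ there is a discrete function $Z$ of the scene with entropy at most $(L+C)^2(\rho\log(1/\sigma)+C)$. From $Z$ one can compute approximations $F^Z$ and $G^Z$ such that

$$E\|F-F^Z\|_{L^1(\Lambda_1+m)}^2+E(G_m-G^Z_m)^2\le C\sigma^2$$

for each unit square $\Lambda_1+m\subset\Lambda_L$.

**Lemma 4.** *The space $\mathbf V$ is almost surely a measurable function of $\mathbf Y$.*

**Proof.** Let $W$ be white noise on $\mathcal K$ and put $\mathbf Y_\sigma=\mathbf Y+\sigma W$. Define $\hat W_\sigma=E[\Pi W\mid\mathbf Y_\sigma]$. The Bayes error per unit area is

$$e(\sigma)=E\|\Pi\mathbf Y-E[\Pi\mathbf Y\mid\mathbf Y_\sigma]\|^2=\sigma^2\big(|\Omega|+1-E\|\hat W_\sigma\|^2\big).\tag{9}$$

*Step 1: an upper bound on the error.* Let $U$ be the restriction of $\mathbf Y$ to $\Lambda_L$. An observation of $U$ in white noise of level $v$ can be simulated from $\mathbf Y_v$, so its Bayes error is at least $L^2e(v)$.

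By Result 1 and the dual of (2), $U$ can be estimated from $Z$ with mean squared error $CL^2\sigma^2+o(L^2)$. The last term accounts for the image outside $\Lambda_L$. It is at most $C\|1_{\Lambda_L}P1_{\Lambda_L^c}\|_{HS}^2=o(L^2)$, because $F$ has bounded covariance.

The information $I(U;U+\sigma W)$ is at most the entropy of $Z$ plus this error divided by $2\sigma^2$. Apply (1), divide by $L^2$ and let $L\to\infty$:

$$\int_\sigma^1e(v)\,\frac{dv}{v^3}\le\rho\log(1/\sigma)+C.$$

So $\liminf_{\sigma\to0}e(\sigma)/\sigma^2\le\rho$. By (8) and (9), there is a sequence $\sigma\to0$ along which

$$\liminf E\|\hat W_\sigma\|^2\ge\operatorname{tr}\mathbf Q.\tag{10}$$

*Step 2: noise along $\mathbf V$ cannot be estimated.* Let $a$ be a smooth vector field on the configurations in a large window, moving only targets well inside it. Assume it has compact support in the open set of full measure where the scene is regular and $G$ is smooth. Put $f=\partial_a\mathbf Y\in\mathbf V$.

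Let $\varphi$ be a smooth bounded cylinder function with bounded gradient. Integrate by parts, first in the Gaussian noise and then with respect to Haar measure:

$$E[\varphi(\mathbf Y_\sigma)W(f)]=\sigma E[\partial_a\{\varphi(\mathbf Y_\sigma)\}]=-\sigma E[\varphi(\mathbf Y_\sigma)\operatorname{div}a].$$

The right side is at most $C_a\sigma\|\varphi(\mathbf Y_\sigma)\|_2$ in absolute value. This bound extends to all square-integrable $\varphi$.

Vectors of the form $\partial_a\mathbf Y$ are dense among the square-integrable, scene-measurable elements of $\mathbf V$. Indeed, one first approximates by finite combinations with bounded coefficients, and then approximates the coefficients by smooth local ones. Hence $E[\varphi_\sigma(\mathbf Y_\sigma)W(f)]\to0$ for every such element $f$, whenever $\varphi_\sigma(\mathbf Y_\sigma)$ is bounded in $L^2$. Since $\Pi$ is Hilbert–Schmidt on $\mathcal K$, expansion in an orthonormal basis gives

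$$E\langle\hat W_\sigma,\Pi(1-\mathbf Q)W\rangle\to0.$$

*Step 3.* We have $E\|\hat W_\sigma\|^2=E\langle\hat W_\sigma,\Pi W\rangle$. So Step 2 yields

$$E\|\hat W_\sigma-\Pi\mathbf QW\|^2=\operatorname{tr}\mathbf Q-E\|\hat W_\sigma\|^2+o(1).$$

By (10) this tends to zero along a sequence. Each $\hat W_\sigma$ is a function of $(\mathbf Y,W)$, and hence so is $\Pi\mathbf QW$. Multiply by $W(f)$, for a fixed $f\in\mathcal K$, and integrate over $W$. This shows that $\Pi\mathbf Qf$ is a function of $\mathbf Y$. Translating by $\mathbb Z^2$ gives the same for $\mathbf Q$. □

**Proof of Theorem 1(i).** Let $X$ and $X'$ be conditionally independent draws from the posterior given $Y$. Each has the prior law. It suffices to show that their sharp images $F,F'$ agree.

Lemma 4 with $G\equiv0$ gives $V(X)=V(X')$. By Theorem 2(b), the tangent spaces of $X$ and of $X'$ have the same algebraic span $\mathcal T$ as distributions. By (3), the jump set of either image is the union of the supports of the elements of $\mathcal T$. So the two jump sets coincide.

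Every auxiliary observation $G$ is therefore a function of $Y$. Lemma 4 now gives $\mathbf V(X)=\mathbf V(X')$, simultaneously for all $\ell$ and all rational $\eta$.

Suppose $G_m$ records a crossing point $y$ on an edge of $z\in X$ with normal $n$. Almost surely $y$ is not a vertex of the arrangement of either scene. By (3), every $(f,g)\in\mathbf V(X)$ satisfies

$$g_m=-\frac{(\pi_zf)(y)}{n_1[F](y)},$$

where $(\pi_zf)(y)$ denotes the density on the edge. This holds for finite combinations, and extends by Theorem 2(a). The same formula holds for $X'$.

Take $f\in\mathcal T$ with nonzero density at $y$, and compare the two formulas. They give $[F](y)=[F'](y)$. Every segment of the jump set is crossed in this way by some probe, so all jumps agree and $F-F'$ is constant. Both images are nonnegative and vanish on some open set, so $F=F'$.

The last assertion follows from martingale convergence, after coupling the noises so that the information in $Y_\sigma$ increases as $\sigma\downarrow0$. □

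## 5. The posterior above the threshold

Now let $\rho>|\Omega|$. We show that the active targets already exhaust the information capacity of the sensor, up to a bounded amount per unit area. This requires a rate in the convergence $\delta_\theta(\epsilon)\to0$.

Put $K_L=P1_{\Lambda_L}P$, so that $0\le K_L\le1$ and $\operatorname{Tr}K_L=|\Omega|L^2$.

**Lemma 5.** *For $0<\epsilon<1$ and every positive trace class operator $\Sigma$ on $\mathcal H$,*

$$\operatorname{Tr}\log(1+\Sigma/\epsilon)\le|\Omega|L^2\log(1/\epsilon)+\operatorname{Tr}\Sigma+\epsilon^{-1}\operatorname{Tr}(1-K_L)\Sigma .$$

**Proof.** Put $D=1-(1-\epsilon)K_L$. The inequality $\log\det M\le\operatorname{Tr}(M-1)$, applied to $M=D^{1/2}(1+\Sigma/\epsilon)D^{1/2}$, bounds the left side by $\epsilon^{-1}\operatorname{Tr}D\Sigma-\operatorname{Tr}\log D$. Now $D\le\epsilon+(1-K_L)$, and convexity gives $-\log D\le K_L\log(1/\epsilon)$. □

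Suppose $E\Sigma$ is at most the mean of a sum, over positions in $\Lambda_L$, of stationary terms $ff^*$ with finite second moment per unit area. Then $E\operatorname{Tr}\Sigma\le CL^2$, and $E\operatorname{Tr}(1-K_L)\Sigma=o(L^2)$ by dominated convergence. Hence, for fixed $\epsilon$,

$$\limsup_{L\to\infty}L^{-2}E\operatorname{Tr}\log(1+\Sigma/\epsilon)\le|\Omega|\log(1/\epsilon)+C.\tag{11}$$

Write $\beta=(s,\alpha)$, with measure $\lambda(d\beta)=\gamma(ds)\lambda_\alpha$. Let $\Psi_\beta(x)$ be the tangent map of a lone target at position $x$. Let $b_\beta(\omega)$ be the sum of the squared moduli of the Fourier transforms of its five tangent vectors. These functions are uniformly bounded. The following two results are proved in Appendix A.

**Result 2.** $\inf_{\omega\in\Omega}\int b_\beta(\omega)\,\lambda(d\beta)>0$.

**Result 3.** Let $\tilde X$ be obtained by moving each pose independently by a random group element within distance $\tau\le1$ of the identity. Then

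$$E\sum_{\tilde x\in\Lambda_1}\|\Phi_z(X)-\Phi_{\tilde z}(\tilde X)\|_{HS}^2\le C\tau^{1/2}.$$

**Theorem 3.** *If $\theta\rho>|\Omega|$, then $d_\theta(t)=\delta_\theta(e^{-t})$ is $O(t^{-3/2}\sqrt{\log t})$ as $t\to\infty$. In particular, it is integrable on $(0,\infty)$.*

**Proof.** Fix $|\Omega|/\rho<\theta_0<\theta_1\le1$. Put $\epsilon=e^{-t}$, let $R=R_\epsilon$ at level $\theta_1$, and write $d=d_{\theta_1}(t)$. Let $\mathcal O$ be the set of points farther than $2r_0$ from all target positions, and put $p=\Pr(0\in\mathcal O)>0$. Define

$$g_\beta(x)=\operatorname{Tr}\Psi_\beta(x)^*R\,\Psi_\beta(x),\qquad\kappa(t)=\int E\big[1_{\{0\in\mathcal O\}}\log(1+e^tg_\beta(0))\big]\lambda(d\beta).$$

*Step 1: an upper bound on $\kappa$.* Consider $E\operatorname{Tr}\log(1+A_L/\epsilon)$. At level $\theta_1$ it is bounded above by (11). At level $\theta_0$ it is at least $L^2\int_0^t(|\Omega|-d_{\theta_0}(v))\,dv$, by integrating (6).

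Pass from one level to the other by activating targets one at a time. Activating $z$ increases the log-determinant by at least

$$\log\big(1+\operatorname{Tr}\Phi_z^*(A-\Phi_z\Phi_z^*+\epsilon)^{-1}\Phi_z\big),$$

where $A$ is the full operator at level $\theta_1$. Keep only the isolated targets, whose presence affects no other tangent map. By the Mecke formula their expected contribution is $(\theta_1-\theta_0)L^2\kappa(t)$. Letting $L\to\infty$ gives

$$(\theta_1-\theta_0)\kappa(t)\le C+\int_0^td_{\theta_0}(v)\,dv.\tag{12}$$

*Step 2: a second moment estimate.* The operator $ER$ commutes with translations. It is therefore a Fourier multiplier $\bar R\ge0$ with $\int_\Omega\bar R=d$. Thus $Eg_\beta(0)=\int_\Omega\bar R\,b_\beta\le Cd$. By Result 2, the integral of this quantity over $\beta$ is at least $cd$. So $Eg_\beta(0)\ge cd$ on a set of $\beta$ of measure at least $c$. Fix such a $\beta$.

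The mean of $g_\beta$ over $\Lambda_r$ is $\bar g=r^{-2}\operatorname{Tr}RH_r$, where $H_r=\int_{\Lambda_r}\Psi_\beta(x)\Psi_\beta(x)^*dx$. The same integral over the whole plane has norm at most $\sup b_\beta\le C$.

Inserting a target $z$ changes $A$, and hence $R$, by an operator of rank at most $CN_z$. Since $0\le R\le1$, we get $\operatorname{Tr}|D_zR|\le CN_z$. The Poincaré inequality now gives

$$\operatorname{Var}\bar g\le Cr^{-4}\int E\big[N_z\operatorname{Tr}(|D_zR|H_r)\big]\nu(dz)\le Cr^{-2}.$$

For the last step, use stationarity to fix the position of $z$ and integrate $x$ over the whole plane instead.

By the Paley–Zygmund inequality, $\bar g\ge cd$ with probability at least $c\min(1,d^2r^2)$. Also $|\mathcal O\cap\Lambda_r|\ge pr^2/2$ outside an event of probability $Ce^{-cr^2}$, since $\mathcal O$ has finite range of dependence.

*Step 3: propagation of smallness.* We use Lemma 1 of Kovrijkine (2001). Let $\phi$ be analytic in $|\zeta|<5$, with $|\phi(0)|\ge1$ and $M=\max_{|\zeta|\le4}|\phi|$. Then for every $\mathcal S\subset[0,1]$ of positive measure,

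$$1\le(C/|\mathcal S|)^{\log_2M}\sup_{\mathcal S}|\phi|.$$

Since $\Omega$ is bounded, $g_\beta$ extends to an entire function with $|g_\beta(x+iy)|\le Ce^{C|y|}$. Suppose that $d\ge t^{-3}$ and $\bar g\ge cd$, and choose $x_0\in\Lambda_r$ with $g_\beta(x_0)\ge ct^{-3}$.

By polar coordinates, any subset of $\Lambda_r$ of area $pr^2/4$ occupies a fixed fraction of some segment of $\Lambda_r$ starting at $x_0$. Applying the lemma on this segment, we find that the supremum of $g_\beta$ on the subset is at least $ct^{-C}e^{-Cr}$.

Take $r=c_1t$ with $c_1$ small. For large $t$, the set where $g_\beta<e^{-t/2}$ then has area less than $pr^2/4$ in $\Lambda_r$. On the two events of Step 2, it follows that $g_\beta\ge e^{-t/2}$ on a part of $\mathcal O\cap\Lambda_r$ of area at least $pr^2/4$. By stationarity,

$$\kappa(t)\ge ct\min(1,t^2d^2)\qquad\text{for large }t\text{ with }d\ge t^{-3}.\tag{13}$$

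*Step 4: iteration.* By Theorem 2, $d_{\theta_0}(t)\to0$, so the right side of (12) is $o(t)$. Then (13) gives $d_{\theta_1}(t)=O(1/t)$. Choose $\theta_1<\theta$ and repeat the argument for the pair $\theta_1,\theta$. The right side of (12) is now $O(\log t)$, and (13) gives the stated bound. □

Let $\mathcal F_L$ be generated by all targets except the active ones positioned in $\Lambda_L$. Given $\mathcal F_L$, the image $Y$ is a known field plus a square-integrable element of $\mathcal H$. Let $e_L(\sigma)$ be the Bayes error for this element, in the norm of $\mathcal H$, given $Y_\sigma$ and $\mathcal F_L$.

**Lemma 6.** *For $\sigma\le1$ and $L>2$,*

$$\sigma^{-2}e_L(\sigma)\ge(L-2)^2\big(|\Omega|-\delta_\theta(\sigma^{1/8})\big)-CL^2\sigma^{1/16}.$$

**Proof.** We use the van Trees argument (Gill and Levit, 1995). Put $\tau=\sigma^{1/2}$ and $\epsilon=\sigma^{1/8}$. Write each pose as $\tilde z\exp(h_z)$, where the $h_z\in\mathbb R^5$ are independent. Give them a smooth density supported in the ball of radius $\tau$, with Fisher information at most $C\tau^{-2}$. By invariance of Haar measure, we can do this so that $\tilde X$ has the law of $X$ and is independent of the $h_z$.

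Reveal $\tilde X$, and reveal all $h_z$ except those of the $k$ active targets with $\tilde x\in[1,L-1)^2$. This information contains $\mathcal F_L$, so it can only reduce the error.

The image is a Lipschitz function of the remaining vector $h\in\mathbb R^{5k}$. Indeed, a motion of size $\delta$ changes $F$ only within distance $C\delta$ of the moving edges. Let $J$ be the derivative of $Y$ in $h$, and let $\tilde J$ be the matrix of the corresponding tangent maps in $\tilde X$. Result 3 gives $E\|J-\tilde J\|_{HS}^2\le CL^2\tau^{1/2}$. Here the change from the frame to the coordinates $h$ contributes only $O(L^2\tau^2)$.

Put $a=\tilde J^*(\tilde J\tilde J^*+\epsilon)^{-1}$, which is known. With $\varpi$ the density of $h$, let $\mathsf s=\nabla\log\varpi(h)+\sigma^{-1}J^*W$ be the joint score. Integration by parts gives $E\langle\hat Y-Y,a^*\mathsf s\rangle=E\operatorname{Tr}Ja$ for every square-integrable estimator $\hat Y$. Expanding $E\|\hat Y-Y-\sigma^2a^*\mathsf s\|^2\ge0$, we obtain

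$$\sigma^{-2}e_L(\sigma)\ge E\big[2\operatorname{Tr}Ja-\|Ja\|_{HS}^2-C\sigma^2\tau^{-2}\|a\|_{HS}^2\big].$$

Write $Ja=M+\Delta$ with $M=\tilde Ja$. Then $0\le M\le1$, so $2\operatorname{Tr}M-\|M\|_{HS}^2\ge\operatorname{Tr}M$. The mean of $\operatorname{Tr}M$ is bounded below by (6).

The operators $a$, $M$ and $\Delta$ have rank at most $5k$, and $\|a\|\le\epsilon^{-1/2}$. Hence $E\|\Delta\|_{HS}^2\le CL^2\sigma^{1/8}$. By the Cauchy–Schwarz inequality, the terms involving $\Delta$ cost at most $CL^2\sigma^{1/16}$. The term involving $\|a\|_{HS}^2$ costs at most $CL^2\sigma^{7/8}$. □

**Proof of Theorem 1(ii).** Choose $\theta<1$ with $\theta\rho>|\Omega|$. Let $X^a_L$ and $X^i_L$ be the active and inactive targets positioned in $\Lambda_L$, and let $O$ be the rest of the scene. The chain rule gives

$$I(X^a_L,X^i_L;Y_\sigma\mid O)=I(X^i_L;Y_\sigma\mid O)+I(X^a_L;Y_\sigma\mid\mathcal F_L).$$

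The left side is at most $\frac12E\operatorname{Tr}\log(1+\Sigma/\sigma^2)$, where $\Sigma$ is the covariance of $Y$ given $O$. The Poincaré inequality gives $E\Sigma\le\int_{x\in\Lambda_L}E[(D_zY)(D_zY)^*]\nu(dz)$. So by (11), the left side is at most

$$L^2\big(|\Omega|\log(1/\sigma)+C\big)+o(L^2).$$

By (1), Lemma 6 and Theorem 3, the last term is at least $(L-2)^2|\Omega|\log(1/\sigma)-CL^2$. Since $O$ is independent of $X^i_L$, subtraction gives

$$I(X^i_L;Y_\sigma)\le CL^2+o(L^2),$$

with $C$ independent of $\sigma$.

Divide $\Lambda_L$ into squares of side $l$. Their contents are independent, so the sum of their mutual informations with $Y_\sigma$ is at most $I(X^i_L;Y_\sigma)$. Stationarity and the limit $L\to\infty$ give $I(X^i_l;Y_\sigma)\le Cl^2$. By lower semicontinuity, $I(X_l^i;Y)\le Cl^2$.

Hence the posterior of $X^i_l$ is almost surely absolutely continuous with respect to its prior. The marks are independent of the image, and any finite set of targets is entirely inactive with positive probability. So the posterior of the whole scene in $\Lambda_l$ is absolutely continuous too. Every bounded window lies in a translate of some $\Lambda_l$.

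Under an absolutely continuous law, a prescribed line almost surely carries no projected edge. If $F$ were a function of $Y$, the posterior would assign probability one to the presence of a particular visible line. So $F$ is not a function of $Y$. □

## 6. Examples

Fix the templates and the proportions of the types, and let the density $\lambda$ vary.

**Corollary 1.**

*(a) For additive targets, $\rho=5\lambda$. The threshold is five independent samples per target.*

*(b) For opaque targets, $\sup_\lambda\rho<\infty$. A sensor with sufficiently large $|\Omega|$ determines the sharp image at every density.*

*(c) For silhouettes, where $\Gamma(w)=1$ for all $w\neq\emptyset$,*

$$5\lambda e^{-C\lambda}\le\rho\le C\lambda(1+\lambda)e^{-c\lambda}.$$

*If $|\Omega|$ is small enough, recovery holds at low and at high densities, and fails at some densities in between.*

**Proof.** A lone target has $n_z=5$ for almost every pose. To see this, note that the convex hull of its silhouette has at least three extreme points. Each is a projected vertex at which two nonparallel visible edges meet. The projections of three noncollinear points have generic rank five as a function of the pose.

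Under the additive rule, other targets do not alter these jumps, which proves (a). Counting isolated targets gives the lower bound in (c).

For (b), consider a target at range $u$. The nearer targets have density $a=\lambda u$, and they leave a given point uncovered with probability $e^{-ca}$, where $c$ is the mean silhouette area. If an edge of the target is visible, its uncovered part has an endpoint. This endpoint is either a vertex of the target or a crossing with an edge of a nearer target, and it is not interior to the silhouette of any other nearer target.

By the Mecke formula, the expected number of such points is at most $C(1+a)e^{-ca}$. Hence $\rho\le C\int_0^\infty(1+a)e^{-ca}da$. For silhouettes every other target covers, so the same estimate applies with $a=\lambda$. □

## 7. Conclusion

For Poisson scenes of polyhedral targets, the bandwidth needed for exact recovery is the density of visible pose parameters. Below the threshold, every Bayes estimate of the scene converges, as the noise vanishes, to the estimate available from the sharp image. This includes the matrix means from which orientations are estimated. Above the threshold, the posterior remains diffuse in every window. Obscuration enters the answer only through the count $\rho$.

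The theorem concerns the posterior itself and makes no claim about the speed of a sampler. It gives no rate of convergence in $\sigma$. The case $\rho=|\Omega|$, curved templates and shading that varies with pose are not covered.

## Appendix A. Proofs of Results 1–3

We use two standard facts (Yomdin and Comte, 2004). A bounded semialgebraic set of dimension $n$ is covered by $C\sigma^{-n}$ balls of radius $\sigma$. Consequently, the $\tau$-neighbourhood of a bounded semialgebraic set of positive codimension has volume $O(\tau)$.

**Result 1.** For each target within distance $r_0$ of $\Lambda_L$, record the unit square containing its position, its type and its set of visible edges. Describe each visible line by a unit normal and an offset relative to that square. For a fixed type and edge set, the possible descriptions form a bounded semialgebraic set. Its dimension is the generic rank of the line map, which almost surely equals $n_z$. Record the description to precision $\sigma$, at a cost of $n_z\log(1/\sigma)+C$ nats.

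Now take a unit square with $N$ targets nearby. Their visible lines cut it into $O(N^2)$ cells, and $F$ is constant on each. For each cell, record its vector of signs relative to the lines and one word seen in it. Record also which line, if any, defines $G_m$. This costs $O(1+N^3)$ nats. Entropy is at most expected code length, which gives the stated bound.

Decode by computing signs relative to the rounded lines, using the value zero for an unlisted sign vector. The result differs from $F$ only on $O(N)$ strips of width $O(\sigma)$, and there by $O(N)$. The error in $G_m$ is $O(\sigma)$, with a constant depending on $\eta$. Since $N$ has all moments, the result follows. □

**Result 2.** The integral is continuous in $\omega$, so it suffices to show that it never vanishes. Let $T_s$ be the image of a lone target of a type with $\lambda_\alpha>0$. It is continuous in $s$ as an element of $L^1$.

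Suppose the integral vanishes at some $\omega\neq0$. The translation derivatives then give $\hat T_s(\omega)=0$ for every $s$. By rotation in the image plane, each $\hat T_s$ vanishes on the whole circle of radius $|\omega|$. This is excluded by the classical argument for the Pompeiu property of polygons (Brown et al., 1973), as follows.

A nonzero polygonal step function has transform $\sum_vr_v(\omega)e^{-2\pi i\omega\cdot v}$, with distinct vertices $v$ and nonzero homogeneous rational functions $r_v$. Parametrize the circle by $\zeta=e^{i\vartheta}$ and continue analytically. Each $r_v$ becomes a nonzero rational function of $\zeta$. As $\zeta\to\infty$ along a generic ray, one exponential dominates all the others. So the sum does not vanish identically.

Suppose next that the integral vanishes at $\omega=0$. Then the Lipschitz function $s\mapsto\int T_s$ is constant, and it is positive for almost every $s$. In the frame of the template, write the viewing direction as $(a,b,1)$ and project along it onto the plane of the first two coordinates. On an open set of $(a,b)$, all cells of the resulting picture have areas rational in $(a,b)$. Orthogonal projection divides these areas by $\sqrt{1+a^2+b^2}$. A positive constant value of $\int T_s$ would make this square root a rational function, which it is not. □

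**Result 3.** Parametrize a projected edge by $y(a)$, $a\in[0,1]$. By (3), its contribution to $\Phi_zc$ is the integral over $a$ of $[F](y(a))\,\delta_{y(a)}$ against a smooth function of the pose and of $a$. Also $\|P\delta_y-P\delta_{y'}\|\le C|y-y'|$.

Let $\mu$ be the total measure of the parameters $a$, over all edges of $z$, at which the jump differs between $X$ and $\tilde X$. Let $N$ count the targets within distance $2r_0+2$ of $z$. Then

$$\|\Phi_z(X)-\Phi_{\tilde z}(\tilde X)\|_{HS}\le CN(\tau+\mu).$$

The words that $z$ contributes on the two sides of $y(a)$ are semialgebraic functions of $(a,s)$ with finitely many values. The word contributed by a neighbour $z'$ is such a function of $(a,s,s',x'-x)$, and it is empty outside a bounded set. The ranges are not moved.

The jump can therefore change only if one of these arguments lies within $C\tau$ of a fixed bounded semialgebraic set of positive codimension. The Mecke formula gives $E\mu=O(\tau)$ for a typical target. Since $\mu$ is bounded, the Cauchy–Schwarz inequality gives $E[N^2\mu^2]=O(\tau^{1/2})$. □

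## References

Ådlandsvik, B., 1988. Varieties with an extremal number of degenerate higher secant varieties. J. Reine Angew. Math. 392, 16–26.

Aldous, D., Lyons, R., 2007. Processes on unimodular random networks. Electron. J. Probab. 12, 1454–1508.

Blomenhofer, A.T., Casarotti, A., 2023. Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Brown, L., Schreiber, B.M., Taylor, B.A., 1973. Spectral synthesis and the Pompeiu problem. Ann. Inst. Fourier 23, 125–154.

Candès, E.J., Fernandez-Granda, C., 2014. Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math. 67, 906–956.

Chiantini, L., Ciliberto, C., 2002. Weakly defective varieties. Trans. Amer. Math. Soc. 354, 151–178.

Diederichs, B., Kolountzakis, M.N., Papageorgiou, E., 2021. How many Fourier coefficients are needed? arXiv:2107.10348.

Ghosh, S., 2015. Determinantal processes and completeness of random exponentials: the critical case. Probab. Theory Related Fields 163, 643–665.

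Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Grenander, U., Miller, M.I., Srivastava, A., 1998. Hilbert–Schmidt lower bounds for estimators on matrix Lie groups for ATR. IEEE Trans. Pattern Anal. Mach. Intell. 20, 790–802.

Grenander, U., Srivastava, A., Miller, M.I., 2000. Asymptotic performance analysis of Bayesian target recognition. IEEE Trans. Inform. Theory 46, 1658–1665.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory 51, 1261–1282.

Kovrijkine, O., 2001. Some results related to the Logvinenko–Sereda theorem. Proc. Amer. Math. Soc. 129, 3037–3047.

Landau, H.J., 1967. Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117, 37–52.

Last, G., Penrose, M., 2017. Lectures on the Poisson Process. Cambridge University Press, Cambridge.

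Lee, A.B., Mumford, D., Huang, J., 2001. Occlusion models for natural images: a statistical study of a scale-invariant dead leaves model. Internat. J. Comput. Vision 41, 35–59.

Massarenti, A., Mella, M., 2024. Bronowski's conjecture and the identifiability of projective varieties. Duke Math. J. 173.

Matheron, G., 1975. Random Sets and Integral Geometry. Wiley, New York.

Michaeli, T., Eldar, Y.C., 2012. Xampling at the rate of innovation. IEEE Trans. Signal Process. 60, 1121–1133.

Nenashev, G., 2017. A note on Fröberg's conjecture for forms of equal degrees. C. R. Math. Acad. Sci. Paris 355, 272–276.

Ongie, G., Jacob, M., 2016. Off-the-grid recovery of piecewise constant images from few Fourier samples. SIAM J. Imaging Sci. 9, 1004–1041.

Shukla, P., Dragotti, P.L., 2007. Sampling schemes for multidimensional signals with finite rate of innovation. IEEE Trans. Signal Process. 55, 3670–3686.

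Srivastava, A., Grenander, U., Jensen, G.R., Miller, M.I., 2002. Jump–diffusion Markov processes on orthogonal groups for object pose estimation. J. Statist. Plann. Inference 103, 15–37.

Vetterli, M., Marziliano, P., Blu, T., 2002. Sampling signals with finite rate of innovation. IEEE Trans. Signal Process. 50, 1417–1428.

Wu, Y., Verdú, S., 2011. MMSE dimension. IEEE Trans. Inform. Theory 57, 4857–4879.

Yomdin, Y., Comte, G., 2004. Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, Vol. 1834. Springer, Berlin.

Zakai, M., 2005. On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel. IEEE Trans. Inform. Theory 51, 3017–3024.
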